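# Accuracy Limits of Sum-Up Rounding in Mixed-Integer Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the residual of mixed-integer model predictive control (MPC) in which a relaxed control is held for a fixed sampling time and realized by sum-up rounding on a grid of width $\delta t$. The rounding error is $O(\delta t)$, but it circulates. For three control values whose weights are rationally independent and differ by less than $1/2$, we compute the mean area that it encloses. For almost all steady-state weights in this range, the area limits every controller placed before the rounding. On the nonholonomic integrator, the best residual is asymptotically an explicit multiple of $\sqrt{\delta t}$. On a polynomial plant with four states, it has order $1/\sqrt{\ln(1/\delta t)}$ for initial states near the origin and outside a plane. In both cases, a local MPC law attains the optimal order $\delta t$ once the rounded sequence is mirrored or reversed. On a variant of the second plant, no switching signal on the grid beats the logarithmic order. Practical stability by fast switching therefore admits no algebraic rate, even for polynomial plants.

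**Index Terms:** Model predictive control, sum-up rounding, practical asymptotic stability, nonholonomic systems, lower bounds.

## I. Introduction

Mixed-integer optimal control problems are often solved by relaxing the discrete control and rounding the result. For sum-up rounding (SUR), Sager, Bock, and Diehl [2] bound the integrated control error and the state error by multiples of the grid width. The tight constant for the control error is given in [3].

Makarow and Kirches [1] bring this approach into closed loop. Their MPC computes a relaxed control once per sampling interval, and SUR realizes it on a finer grid of width $\delta t$. Using the inherent robustness of MPC [4], they show that any neighborhood of the steady state is reached and maintained if $\delta t$ is small enough [1, Thm. 4.2]. The theorem gives no explicit rate. Since the open-loop error is linear in $\delta t$, one may hope that the residual is linear too, or at least that SUR is close to the best possible switching. We show that both hopes fail, whichever controller supplies the relaxed control.

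The mechanism is known in principle. Oscillating inputs produce a drift along Lie brackets, proportional to the area they enclose [6], [7], and symmetric compositions cancel this term [8]. The nonholonomic integrator [5] records exactly this area. What has to be decided is whether SUR has a preferred orientation that the upstream controller cannot alter.

With a constant input, SUR is the modified Frege election method [9] and an instance of error diffusion. Its invariant tiles and polygons are studied in [10], [11], and we do not claim the polygon in Appendix B as new. To our knowledge, the area formula and the closed-loop bounds below are new.

Our examples borrow further ideas. Homogeneous costs are a standard tool in nonholonomic MPC [13], and sign-definite quadratic terms are a classical obstruction to local controllability [14]. Asymptotically stable polynomial systems without local polynomial Lyapunov functions are known [15]. Our planar subsystem has a Lyapunov function that is flat along one axis.

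*Contributions.* Section II defines the plants and the rounding schemes. Section III shows that the plants meet the hypotheses of [1], with the flow of the relaxed equation as prediction model. Section IV computes the area enclosed by the SUR error. It then proves the following orders for the best residual, each with matching upper and lower bounds. They hold under Assumption 1, for initial states near the origin, with $y\neq0$ in (2).

| Plant | Any controller followed by SUR | Any switching on the grid |
|---|---|---|
| (1) | $\sqrt{\delta t}$ | $\delta t$ |
| (2), $b=1$ | $1/\sqrt{\ln(1/\delta t)}$ | $\delta t$ |
| (2), $b=0$ | $1/\sqrt{\ln(1/\delta t)}$ | $1/\sqrt{\ln(1/\delta t)}$ |

Section V evaluates the constants for an example.

*Notation.* The Euclidean norm is $|\cdot|$, and $\mathbf 1^i$ is the $i$th unit vector. For $x,x'\in\mathbb R^2$, let $x\wedge x'=x_1x_2'-x_2x_1'$ and $x^\perp=(-x_2,x_1)$. The constants $c,C>0$ and those in $O(\cdot)$ do not depend on $\delta t$ or on the trajectory.

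## II. Problem Formulation

### A. Finite Control Set and Relaxation

We fix the sampling time $\Delta t=1$ and set $\delta t=1/N_{\rm os}$ with $N_{\rm os}\in\mathbb N$. The control set $\Omega=\{v^1,v^2,v^3\}\subset\mathbb R^2$ spans a triangle $\mathbb V$ with the origin in its interior. Let
$$D=(v^1-v^3)\wedge(v^2-v^3).$$
The map $w(u)=\sum_iu_iv^i$ is an affine bijection from the simplex $\mathbb U$ of convex multipliers onto $\mathbb V$. The steady-state multiplier $u_{\rm f}$ is defined by $w(u_{\rm f})=0$.

The first plant is the nonholonomic integrator with state $\zeta=(x,z)\in\mathbb R^2\times\mathbb R$:
$$\dot x=v,\qquad \dot z=\tfrac12\,x\wedge v. \tag{1}$$
The second has state $\zeta=(x,y)\in\mathbb R^2\times\mathbb R^2$ and a parameter $b\in\{0,1\}$:
$$\dot x=v,\qquad \dot y=\big(\lambda+y_1y_2-\tfrac12|y|^4\big)y+\big(y_2^2+|y|^4\big)y^\perp,\qquad \lambda=\tfrac b2\,x\wedge v+3|x|^2. \tag{2}$$
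Its solutions exist for all $t\ge0$, because $\frac{d}{dt}|y|^2\le(2\lambda+\frac14)|y|^2$.

Both plants are affine in $v$, so relaxation replaces $v$ by $w(u)$. Let $F(\zeta,u)$ be the time-one map of the relaxed equation. This is the map to which the error bound of [2] applies. In [1, Sec. II-D], it is identified with the convex combination of the three sampled maps. The two agree for (1) but not for (2), and we use $F$ throughout. Our lower bounds do not depend on the prediction model.

### B. Rounding on the Oversampling Grid

As in [1], a multiplier $u$ is held over a sampling interval, and SUR restarts with the lag $\theta_0=0$:
$$i_m\in\arg\max_i\,(\theta_m+u)_i,\qquad \theta_{m+1}=\theta_m+u-\mathbf 1^{i_m},\qquad m=0,\dots,N_{\rm os}-1. \tag{3}$$
Ties are broken arbitrarily. The lag satisfies $\|\theta_m\|_\infty\le5/6$ [3]. On cell $m$ of the grid,

- *SUR* applies the control with index $i_m$;
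- *reversed SUR* applies the index $i_{N_{\rm os}-1-m}$;
- *mirrored SUR* applies the index $i_{\min\{m,\,N_{\rm os}-1-m\}}$.

A *SUR trajectory* results from applying SUR to an arbitrary sequence of multipliers $u(0),u(1),\dots$. This covers every horizon, cost function, and upstream controller, including controllers that anticipate the rounding.

We measure accuracy by the residual and its sampled version,
$$\mathcal R=\limsup_{t\to\infty}|\zeta(t)|,\qquad \mathcal R_{\rm s}=\limsup_{n\to\infty}|\zeta(n)|\le\mathcal R .$$
On every cell, $x$ moves by some $\delta t\,v^i$. Hence every switching signal on the grid has
$$\mathcal R\ge\tfrac12\,\delta t\,\min_i|v^i|. \tag{4}$$

Define the cubic
$$a(u)=\tfrac16(u_1-u_2)(u_2-u_3)(2u_3-u_1).$$

**Assumption 1 (Steady-State Weights).** The multiplier $u=u_{\rm f}$ satisfies $u_1>u_2>u_3>0$ and $u_1-u_3<\frac12$. The numbers $1,u_1,u_2$ are rationally independent, and $\sigma:=D\,a(u_{\rm f})>0$.

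Reflecting $\Omega$ changes the sign of $D$. Up to relabeling and reflection, the assumption thus holds for almost every $u_{\rm f}$ whose entries differ by less than $1/2$. These multipliers fill half of the simplex.

## III. Nominal Set-Point Stabilization

Assumptions 1–7 of [1] require the following.

- The plant has a steady state at the origin, where the continuous costs $\ell_x,\ell_v,J_{\rm f}$ vanish. The costs $\ell_x,\ell_v$ have $\mathcal K_\infty$ lower bounds.
- The terminal set $\mathbb X_{\rm f}=\{J_{\rm f}\le c_{\rm f}\}$ is a neighborhood of the origin. On it, some control law decreases $J_{\rm f}$ by at least $\ell_x+\ell_u$, where $\ell_u(u)=\sum_i\ell_v(v^i)|u_i-u_{{\rm f},i}|$.
- The vector field is Lipschitz on the feasible set, and it is bounded there together with its derivative along solutions.

With horizon one, the MPC law $\mu(\zeta)$ minimizes $\ell_u(u)+J_{\rm f}(F(\zeta,u))$ subject to $F(\zeta,u)\in\mathbb X_{\rm f}$.

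**Proposition 3.1 (Admissible MPC Designs).** For each plant, there are costs and a level $c_{\rm f}>0$ that satisfy these assumptions with horizon one and have the following properties on $\mathbb X_{\rm f}$.

(a) For (1),
$$J_{\rm f}=|x|+\frac{9|z|}{|x|+\sqrt{|z|}}\ge\max\big\{|x|,\,5\sqrt{|z|}\big\},\qquad J_{\rm f}(F(\zeta,\mu(\zeta)))\le\tfrac{21}{22}J_{\rm f}(\zeta).$$

(b) For (2), we have $w(\mu(\zeta))=-x$ and $J_{\rm f}=4K|x|+V(y)$. Here $K\geq1$ is a constant, and $V(y)=|y|^2\exp(-y_2^2/|y|^4)$ is locally Lipschitz.

Both terminal costs are extended by continuity. The proof is in Appendix A.

## IV. Control Input Rounding and Residual Bounds

### A. Area of the Rounding Error

The signed area swept by the lag in (3) is
$$A(u,N_{\rm os})=\tfrac12\sum_{m=0}^{N_{\rm os}-1}\big(\theta_{m,1}\theta_{m+1,2}-\theta_{m,2}\theta_{m+1,1}\big).$$
Although the lag is bounded, this area grows linearly.

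**Proposition 4.1 (Mean Area of SUR).** Let $u_{\rm f}$ satisfy the conditions of Assumption 1, except possibly $\sigma>0$. Then
$$A(u,N_{\rm os})/N_{\rm os}\to a(u_{\rm f})\qquad\text{as }(u,N_{\rm os})\to(u_{\rm f},\infty),$$
uniformly over all ways of breaking ties.

The proof is in Appendix B. The joint limit is essential, since it rules out a correction of the orientation by small changes of $u$.

On one sampling interval, with $w=w(u)$, define the ripple and its area by
$$\varepsilon(t)=\int_0^t(v(\tau)-w)\,d\tau,\qquad S=\tfrac12\int_0^1\varepsilon\wedge\dot\varepsilon\,dt .$$

**Lemma 4.2 (One Sampling Interval).** We have $S=\delta t^2DA$ for SUR, $S=-\delta t^2DA$ for reversed SUR, and $S=0$ for mirrored SUR. In all three cases, $\varepsilon=O(\delta t)$, $S=O(\delta t)$, and
$$\tfrac12\int_0^t x\wedge v\,d\tau=\tfrac12\,x(0)\wedge x(t)+O(\delta t),\qquad t\in[0,1], \tag{5}$$
$$\tfrac12\int_0^1 x\wedge v\,d\tau=\tfrac12\,x(0)\wedge x(1)+S+O(\delta t\,|w|). \tag{6}$$

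*Proof.* For SUR, $\varepsilon$ is piecewise linear with
$$\varepsilon(m\,\delta t)=-\delta t\,\big[\theta_{m,1}(v^1-v^3)+\theta_{m,2}(v^2-v^3)\big].$$
This gives the formula for $S$ and the bound on $\varepsilon$. Reversal replaces $\varepsilon(t)$ by $\varepsilon(1)-\varepsilon(1-t)$, which changes the sign of $S$ and at most doubles the bound.

A mirrored sequence equals its reversal, so $S=0$. Its ripple is that of SUR on $[0,\frac12]$ and equals $2\varepsilon(\frac12)-\varepsilon(1-t)$ afterwards.

Finally, insert $x(t)=x(0)+tw+\varepsilon(t)$ and integrate by parts:
$$\tfrac12\int_0^t x\wedge v\,d\tau=\tfrac12x(0)\wedge x(t)+\tfrac t2\,w\wedge\varepsilon(t)+\int_0^t\varepsilon\wedge w\,d\tau+\tfrac12\int_0^t\varepsilon\wedge\dot\varepsilon\,d\tau .$$
Since $\dot\varepsilon$ is bounded, the remaining claims follow. ∎

Write $x_n=x(n)$, and let $w_n$ and $S_n$ belong to the interval $[n,n+1]$. Then $|w_n|\le|x_n|+|x_{n+1}|+C\delta t$. A small state therefore forces the multiplier to be close to $u_{\rm f}$. By Proposition 4.1, SUR then satisfies
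$$S_n=(\sigma+o(1))\,\delta t\qquad\text{as }|x_n|+|x_{n+1}|+\delta t\to0. \tag{7}$$
For reversed SUR, (7) holds with $-\sigma$.

### B. The Square-Root Law

**Theorem 4.3 (Nonholonomic Integrator).** Consider (1) under Assumption 1, and let $\eta\in(0,1)$. For all sufficiently small $\delta t$, the following hold.

(a) Every SUR trajectory has $\mathcal R_{\rm s}\ge(1-\eta)\sqrt{2\sigma\,\delta t}$.

(b) Some state feedback followed by SUR achieves $\mathcal R\le(1+\eta)\sqrt{2\sigma\,\delta t}$ from a fixed neighborhood of the origin.

(c) From $\mathbb X_{\rm f}$, the MPC of Proposition 3.1 achieves $\mathcal R=O(\sqrt{\delta t})$ with SUR and $\mathcal R=O(\delta t)$ with mirrored SUR.

*Proof.* (a) Suppose $\mathcal R_{\rm s}<\rho:=(1-\eta)\sqrt{2\sigma\delta t}$. For all large $n$, (6) and (7) give
$$z_{n+1}-z_n\ge-\tfrac12\rho^2+\sigma\delta t-o(\delta t)=\big(1-(1-\eta)^2-o(1)\big)\sigma\delta t .$$
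For small $\delta t$, the right-hand side is positive. Thus $z_n\to\infty$, a contradiction.

(b) Let $\rho=(1+\eta/2)\sqrt{2\sigma\delta t}$. Choose $w=\xi-x$ with $\xi=-\rho\,x^\perp/|x|$ if $z\ge0$ and $\xi=\rho\,x^\perp/|x|$ if $z<0$. If $x=0$, take any $\xi$ of norm $\rho$. For $n\ge1$, we have $|x_n|=\rho+O(\delta t)$ and, with the sign of the chosen case,
$$z_{n+1}-z_n=\mp\tfrac12\rho^2+\sigma\delta t+o(\delta t).$$
This increment is negative if $z_n\ge0$ and positive otherwise. Its modulus lies between $c\,\delta t$ and $C\delta t$. Hence eventually $z_n=O(\delta t)$, and $z(t)=O(\delta t)$ by (5). Since $|x(t)|\le\rho+O(\delta t)$, the claim follows.

(c) Let $\zeta\in\mathbb X_{\rm f}$ and $\bar\zeta=F(\zeta,\mu(\zeta))$. Then $|x|\le J_{\rm f}(\zeta)$ and $|w|\le2J_{\rm f}(\zeta)$. By (6), the true successor is $\bar\zeta+(e_x,e_z)$ with
$$|e_x|\le C\delta t,\qquad |e_z|\le S_{\max}+C\delta t\,J_{\rm f}(\zeta),$$
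where $S_{\max}$ is the supremum of $|S|$ over all multipliers and ties.

The function $J_{\rm f}$ is continuous and proper, and $J_{\rm f}(jx,j^2z)=jJ_{\rm f}(x,z)$ for $j>0$. By uniform continuity at $j=1$ and scaling, there is $c_0>0$ such that for all $j>0$,
$$J_{\rm f}(\bar\zeta)\le\tfrac{21}{22}j,\quad |e_x|\le c_0j,\quad |e_z|\le c_0j^2\quad\Longrightarrow\quad J_{\rm f}\big(\bar\zeta+(e_x,e_z)\big)\le\tfrac{43}{44}j .$$
For a large constant $C_0$, the hypotheses hold with $j=\max\{J_{\rm f}(\zeta),j_0\}$ and $j_0=C_0(\delta t+\sqrt{S_{\max}})$. So the sampled state stays in $\mathbb X_{\rm f}$, and eventually $J_{\rm f}\le j_0$. By (5), $\mathcal R=O(j_0)$. Lemma 4.2 gives $S_{\max}=O(\delta t)$ for SUR and $S_{\max}=0$ for mirrored SUR. ∎

### C. The Logarithmic Law

On plant (1), the controller can cancel the area by moving in loops of radius about $\sqrt{\delta t}$. In (2), the term $3|x|^2$ makes such loops useless, and the $y$-dynamics amplify the bias that remains.

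**Theorem 4.4 (Polynomial Plants).** Consider (2) under Assumption 1. There is $c>0$ such that the following hold for all sufficiently small $\delta t$.

(a) If $b=1$, every SUR trajectory with $y(0)\ne0$ has $\mathcal R_{\rm s}\ge c/\sqrt{\ln(1/\delta t)}$.

(b) If $b=0$, every trajectory with $y(0)\neq0$, under any switching signal on the grid, has $\mathcal R\ge c/\sqrt{\ln(1/\delta t)}$.

(c) From $\{J_{\rm f}\le c_{\rm f}/2\}$, the MPC of Proposition 3.1 achieves $\mathcal R=O\big(1/\sqrt{\ln(1/\delta t)}\big)$ with SUR. If $b=1$, the same MPC achieves $\mathcal R=O(\delta t)$ with reversed SUR.

*Proof.* If $y(0)\ne0$, then $y$ never vanishes. Let $s=|y|^2$, let $\varphi$ be the polar angle of $y$, and let $B=\sin^2\varphi$. Then
$$\tfrac{d}{dt}\ln s=2\lambda+2y_1y_2-s^2,\qquad \dot\varphi=s(s+B),\qquad \dot B=2y_1y_2(s+B). \tag{8}$$
We first average $\lambda$. On $[n,n+1]$, define
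$$\Lambda_n=\int_n^{n+1}\lambda\,dt,\qquad E(t)=2\int_n^t(\lambda-\Lambda_n)\,d\tau,\qquad \tilde s=s\,e^{-E}.$$
The function $\tilde s$ is continuous, equals $s$ at sampling instants, and satisfies
$$\tfrac{d}{dt}\ln\tilde s=2\Lambda_n+2y_1y_2-s^2. \tag{9}$$
For $k\in\{1,2\}$, set $H_k=\ln\tilde s-B/(k\tilde s)$. From (8) and (9),
$$\dot H_k=\Big(1+\frac{B}{k\tilde s}\Big)\big(2\Lambda_n-s^2\big)+2y_1y_2\Big(1-\frac{e^{E}}{k}\Big). \tag{10}$$

*Step 1: The mean of $\lambda$ is positive in (a) and (b).* Fix a small $r_0>0$. We may assume $\mathcal R_{\rm s}<r_0$ in (a) and $\mathcal R<r_0$ in (b), since otherwise the claim holds for small $\delta t$. At all late times, we then have $|x(t)|\le2r_0$. For small $r_0$, this gives $\int_n^{n+1}|\lambda|\,dt\le\frac18$. Hence $|E|\le\frac12$ and $s/2\le\tilde s\le2s$.

In case (a), let $M_n^2=|x_n|^2+|x_{n+1}|^2$. The path $x(t)$ is within $O(\delta t)$ of the linear interpolation of $x_n$ and $x_{n+1}$, so
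$$3\int_n^{n+1}|x|^2dt\ge M_n^2+x_n^\top x_{n+1}-C\delta t\,M_n\ge\tfrac12M_n^2-C\delta t\,M_n .$$
Also, $\frac12x_n\wedge x_{n+1}\ge-\frac14M_n^2$. Therefore (6) yields
$$\Lambda_n\ge S_n+\tfrac14M_n^2-C\delta t(M_n+\delta t)\ge S_n-O(\delta t^2).$$
By (7), $\Lambda_n\ge\sigma\delta t/2$ if $r_0$ and $\delta t$ are small.

In case (b), each cell contributes at least $\delta t^3|v^i|^2/12$ to $\int|x|^2dt$. In both cases, we thus have $\Lambda_n\ge\nu:=c_1\delta t^2$ for all large $n$, with a constant $c_1>0$.

*Step 2: Amplification.* Whenever $\tilde s\le\nu/4$, we have $|2y_1y_2|+s^2\le2s\le\nu$, so $\frac{d}{dt}\ln\tilde s\ge\nu$ by (9). Hence $\tilde s\ge\nu/4$ at all late times. Then $\dot\varphi\ge s^2$ is bounded away from zero, and $\varphi\to\infty$.

Consider a late quarter turn $[t_0,t_1]$ in which $\varphi$ runs from $0$ to $\pi/2$ modulo $\pi$. Here $y_1y_2\ge0$, and $B$ runs from $0$ to $1$. With $k=2$, the last term in (10) is nonnegative. Since $2\tilde s\ge s$, we obtain
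$$\dot H_2\ge-(1+B/s)\,s^2=-\dot\varphi .$$
Integration gives
$$\ln\tilde s(t_1)-\frac1{2\tilde s(t_1)}\ge\ln\frac\nu4-\frac\pi2,\qquad\text{hence}\qquad \tilde s(t_1)\ge\frac1{\pi+2\ln(4/\nu)} .$$
By (9), $\frac{d}{dt}\ln\tilde s\le\frac14+s-s^2\le\frac12$. At the sampling instant preceding $t_1$, we therefore have $s\ge e^{-1/2}\tilde s(t_1)$. There are infinitely many such quarter turns, which proves (a) and (b).

*Step 3: Upper bounds.* While the sampled state lies in $\mathbb X_{\rm f}$, the MPC chooses $w_n=-x_n$. Thus $x(t)=O(\delta t)$ for $t\ge1$. If $y(0)=0$, then $y\equiv0$ and we are done.

Otherwise, note that the state after the first interval is within $O(\delta t)$ of the relaxed one, because $\varepsilon=O(\delta t)$ [2], [1, Prop. 4.1]. Hence $V(y(1))\le c_{\rm f}/2+O(\delta t)$. For $n\ge1$, we have
$$E=O(\delta t),\qquad \Lambda_n=bS_n+O(\delta t^2),\qquad H_1(n)=\ln V(y(n)).$$
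Next, $|2y_1y_2|\le2s\sqrt B\le s\sqrt{\tilde s}\,(1+B/\tilde s)$. For $k=1$, the last term in (10) is therefore at most $C\delta t\,s^{3/2}(1+B/\tilde s)$. Young's inequality gives
$$\dot H_1\le(1+B/\tilde s)\big(2\Lambda_n+O(\delta t^4)-\tfrac12s^2\big). \tag{11}$$

For reversed SUR and $b=1$, (7) and (11) give $\dot H_1\le-\sigma\delta t$. So $V(y(n))$ decreases for $n\geq1$, and the sampled state stays in $\mathbb X_{\rm f}$. Moreover, $H_1\to-\infty$. Since
$$H_1\ge\ln\tilde s-1/\tilde s\ge-2/\tilde s, \tag{12}$$
we conclude that $y\to0$ and $\mathcal R=O(\delta t)$.

For SUR, the last bracket in (11) is at most $3\sigma\delta t-\frac12s^2$. Let $h=\ln\big(2\sqrt{8\sigma\delta t}\big)$. If $H_1\ge h$, then $s\ge\tilde s/2\ge e^h/2$, and so $\dot H_1\le-\sigma\delta t$. Thus $H_1\le\max\{H_1(1),h\}$, which keeps the sampled state in $\mathbb X_{\rm f}$, and eventually $H_1\le h$. By (12), $\tilde s\le2/|h|=O(1/\ln(1/\delta t))$. ∎

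By (4), the order $\delta t$ in part (c) of both theorems is optimal.

**Remark 1 (Required Oversampling).** Suppose that the invariant neighborhood $\mathcal P$ in [1, Thm. 4.2] is to lie in a ball of small radius $d$. For any horizon and costs, SUR then needs
$$N_{\rm os}\ge(2\sigma-o(1))/d^2\ \text{ on (1)},\qquad N_{\rm os}\ge\exp(c^2/d^2)\ \text{ on (2) with }b=1.$$
The theorems apply because $d\to0$ forces $N_{\rm os}\to\infty$. Indeed, for fixed $N_{\rm os}$, the increments of $x_n$ lie in a finite set, which omits zero because $u_{\rm f}$ is irrational. With mirrored or reversed SUR, respectively, $N_{\rm os}=O(1/d)$ already gives $\mathcal R\le d$.

**Remark 2 (Scope of the Mechanism).** The lower bounds for SUR only need $DA(u,N_{\rm os})/N_{\rm os}$ to be bounded below by a positive constant for $u$ near $u_{\rm f}$ and large $N_{\rm os}$. They persist, with smaller constants, under small perturbations of $\Omega$, including those that make $u_{\rm f}$ rational. With two control values, the lag stays on a line and encloses no area.

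## V. Numerical Example

The values in this section come from exact formulas, not from simulation.

The orientation of SUR can be checked by hand. For $u=(5,3,1)/9$, recursion (3) repeats the indices $1,2,1,3,1,2,1,2,1$ without ties. The pairs $9(\theta_{m,1},\theta_{m,2})$ are
$$(0,0),\ (-4,3),\ (1,-3),\ (-3,0),\ (2,3),\ (-2,6),\ (3,0),\ (-1,3),\ (4,-3),\ (0,0).$$
The lag returns to zero after nine steps, but $A(u,9)=-1/18$.

An instance of Assumption 1 is
$$u=u_{\rm f}=\big(1/\sqrt3,\ 1-1/\sqrt2,\ 1/\sqrt2-1/\sqrt3\big)$$
with $v^3=-(u_2,u_1)$, $v^1=v^3+(0,1)$, and $v^2=v^3+(1,0)$. Here $D=-1$ and $\sigma\approx2.46\cdot10^{-3}$. The best residual with SUR on plant (1) is asymptotic to $0.070\sqrt{\delta t}$. This expression exceeds $\delta t$ only for $N_{\rm os}$ above roughly $200$, so the effect concerns high oversampling factors.

## VI. Conclusion

Under Assumption 1, sum-up rounding of a held control encloses area at a nonzero rate near the steady state. No upstream controller can change this rate appreciably while the state remains small. For a given accuracy, the required oversampling can then be quadratically or exponentially larger than with a mirrored or reversed version of the same sequence. The integral error bound alone thus does not determine closed-loop accuracy.

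The plant with $b=0$ shows that no other rounding can give the theorem of [1] an algebraic rate for all polynomial plants with continuous costs. We have not computed the area for the other half of the simplex, for more than three control values, or for SUR without restarts.

## Appendix

### A. Proof of Proposition 3.1

*Plant (1).* A relaxed step to $x^+=\xi$ gives $z^+=z+\frac12x\wedge\xi$. For $z\ne0$ and $\tau=|x|/\sqrt{|z|}$, we have
$$J_{\rm f}=\Big(\tau+\frac9{\tau+1}\Big)\sqrt{|z|}\ge5\sqrt{|z|}.$$
Define a terminal law as follows.

- If $z=0$, take $\xi=0$.
- If $\tau\ge1$, take $\xi=-2z\,x^\perp/|x|^2$. Then $z^+=0$ and $J_{\rm f}^+=|\xi|\le2\sqrt{|z|}\le\frac25J_{\rm f}$.
- If $\tau<1$, take $\xi$ parallel to $x$ with $|\xi|=2\sqrt{|z|}$, in any direction if $x=0$. Then $J_{\rm f}^+=5\sqrt{|z|}$, while $J_{\rm f}\ge\frac{11}2\sqrt{|z|}$.

In all cases, $J_{\rm f}^+\le\frac{10}{11}J_{\rm f}$ and $|w|\le2J_{\rm f}$. The law is admissible for small $c_{\rm f}$.

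Let $\ell_x=J_{\rm f}/22$. Let $\ell_v$ be a multiple of $|v|^2$ so small that $\ell_u\le|w|/44$. Then $J_{\rm f}^++\ell_u\le\frac{21}{22}J_{\rm f}$. This is the terminal condition, and the MPC minimizer satisfies it too. The feasible set is bounded, so the polynomial vector field has the required bounds.

*Plant (2).* In the notation of (8), $V=s\,e^{-B/s}$. It is positive definite and proper, since $se^{-1/s}\le V\le s$. Its radial derivative is $2\sqrt s\,(1+B/s)e^{-B/s}\le2\sqrt s$. Its tangential derivative has modulus at most $2\sqrt{B/s}\,e^{-B/s}\le1$. So $V$ is locally Lipschitz.

Let $Y(x,y,w)$ be the $y$-component of $F$, and let $\psi(y)=Y(0,y,0)$. For $\lambda\equiv0$, (8) gives $\frac{d}{dt}\ln V=-s(s+B)$. Hence $V(\psi(y))<V(y)$ for $y\ne0$.

Take $\ell_v=|v|^2$. Let $K\ge1$ be a Lipschitz constant, in each of $x$ and $w$, of both $V\circ Y$ and $\ell_u$ on the compact set where $|x|\le1$, $V(y)\le1$, and $w\in\mathbb V$. Choose $c_{\rm f}\le1$ so small that $-x\in\mathbb V$ on $\mathbb X_{\rm f}$.

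The MPC objective is $\ell_u+4K|x+w|+V(Y(x,y,w))$. Since $4K>2K$, its unique minimizer over $\mathbb V$ is $w=-x$. The minimal value is at most
$$3K|x|+V(\psi(y))=J_{\rm f}(\zeta)-\big[K|x|+V(y)-V(\psi(y))\big].$$
In particular, this minimizer satisfies the terminal constraint. The bracket is continuous and positive definite on the compact set $\mathbb X_{\rm f}$. It therefore dominates a $\mathcal K_\infty$ function of $|\zeta|$ there, which we take as $\ell_x$.

It remains to bound the feasible set. Along trajectories that reach $\mathbb X_{\rm f}$ at time one, $x$ is bounded uniformly in $c_{\rm f}\le1$. By (8), $\frac{d}{dt}\ln s\ge-C$ while $s\le1$. Thus $s(0)>1$ implies $s(1)\ge e^{-C}$, which is impossible for small $c_{\rm f}$. ∎

### B. Proof of Proposition 4.1

Let $u$ be close to $u_{\rm f}$, and set
$$\alpha=u_1-u_2,\qquad \beta=u_2-u_3,\qquad \gamma=\alpha+\beta,$$
so that $0<\beta<\gamma<\frac12$. The entries of the lag sum to zero. We use the coordinates $r=\theta_1-\theta_3$ and $q=\theta_2-\theta_3$. With $R=r+\gamma$ and $Q=q+\beta$, a step of (3) leads to
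$$(r',q')=\begin{cases}(R-1,\,Q),&\text{index 1, which requires }R\ge\max\{Q,0\},\\ (R,\,Q-1),&\text{index 2, which requires }Q\ge\max\{R,0\},\\ (R+1,\,Q+1),&\text{index 3, which requires }R,Q\le0.\end{cases}$$

*1) Invariant polygon.* The hexagon $\mathcal H=\{|r|,|q|,|r-q|\le1\}$ has area $3$. It tiles the plane under the lattice $\mathcal L=\mathbb Z(2,1)+\mathbb Z(1,2)$. We cut off the corner
$$\mathcal E=[-1,-1+\gamma]\times[-1,-1+\beta]$$
and move its two parts by lattice vectors:
$$\begin{aligned}\mathcal H_0&=\{(r,q)\in\mathcal H:\ r\ge-1+\gamma\ \text{ or }\ q\ge-1+\beta\},\\ \mathcal T_1&=(\mathcal E\cap\{r\ge q\})+(1,2)=\{0\le r\le\gamma,\ 1\le q\le1+\beta,\ q-r\le1\},\\ \mathcal T_2&=(\mathcal E\cap\{r\le q\})+(2,1)=\{1\le r\le1+\gamma,\ 0\le q\le\beta,\ r-q\le1\}.\end{aligned}$$
The closed set $\mathcal W=\mathcal H_0\cup\mathcal T_1\cup\mathcal T_2$ also tiles the plane under $\mathcal L$, and it contains the origin. It is invariant under every admissible step:

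- From $\mathcal H$, index 1 gives $r'\in[-1,\gamma]$, $q'\in[-1+\beta,1+\beta]$, and $r'-q'\in[-1,\alpha]$. This point lies in $\mathcal H_0$ if $q'\le1$, and in $\mathcal T_1$ otherwise.
- From $\mathcal H$, index 2 gives $r'\in[-1+\gamma,1+\gamma]$, $q'\in[-1,\beta]$, and $r'-q'\in[\alpha,1]$. This point lies in $\mathcal H_0$ if $r'\le1$, and in $\mathcal T_2$ otherwise.
- From $\mathcal H$, index 3 leads into $[0,1]^2\subset\mathcal H_0$.
- On $\mathcal T_1$, index 2 is forced, and on $\mathcal T_2$, index 1 is forced. Both lead into $[\gamma,2\gamma]\times[\beta,2\beta]\subset[0,1]^2$.

*2) Equidistribution.* Take any sequence $(u,N_{\rm os})\to(u_{\rm f},\infty)$ with any choices at ties. We have $(\theta_{m,1},\theta_{m,2})\equiv m(u_1,u_2)$ modulo $\mathbb Z^2$, and the change of coordinates maps $\mathbb Z^2$ onto $\mathcal L$. For $k\in\mathbb Z^2\setminus\{0\}$,
$$\Big|\frac1{N_{\rm os}}\sum_{m<N_{\rm os}}e^{2\pi\mathrm i\,m(k_1u_1+k_2u_2)}\Big|\le\frac1{N_{\rm os}\,|\sin\pi(k_1u_1+k_2u_2)|}\to0$$
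by rational independence at $u_{\rm f}$.

Every weak limit of the empirical distributions of $(r_m,q_m)$ therefore projects to the uniform distribution on $\mathbb R^2/\mathcal L$. It is also supported on the polygon $\mathcal W$ belonging to $u_{\rm f}$, because the defining inequalities are closed and continuous in $u$. Since $\mathcal W$ tiles the plane, the limit is the uniform distribution on $\mathcal W$.

*3) Evaluation.* Let $p=r-q=\theta_1-\theta_2$. Let $\chi_m=1$ if $i_m=3$, and $\chi_m=0$ otherwise. The map $(\theta_1,\theta_2)\mapsto(p,\theta_3)$ has determinant $-2$, so summation by parts gives
$$-2A=\sum_m\tfrac12(p_m+p_{m+1})(\theta_{m+1,3}-\theta_{m,3})+O(1).$$
Here $\theta_{m+1,3}-\theta_{m,3}=u_3-\chi_m$, and $p_{m+1}=p_m+\alpha$ when $\chi_m=1$. Hence
$$A=\tfrac12\sum_m\big[\chi_m(p_m+\tfrac\alpha2)-u_3p_m\big]+O(1).$$
The summand is bounded. Away from the lines $r=-\gamma$ and $q=-\beta$, it is a continuous function of $(u,r_m,q_m)$. Step 2 therefore yields, with all parameters evaluated at $u_{\rm f}$,
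$$\frac A{N_{\rm os}}\to\frac16\Big[\int_{\mathcal W_3}(p+\tfrac\alpha2)-u_3\int_{\mathcal W}p\Big],\qquad \mathcal W_3=\big([-1,-\gamma]\times[-1,-\beta]\big)\setminus\mathcal E .$$

The mean of $p+\alpha/2$ is $0$ on the large rectangle. It is $\alpha$ on $\mathcal E$, which has area $\beta\gamma$. So the first integral equals $-\alpha\beta\gamma$.

By symmetry, $\int_{\mathcal H}p=0$. The part of $\mathcal E$ moved to $\mathcal T_1$ has area $\beta\gamma-\beta^2/2$, and the move lowers $p$ by one. The part moved to $\mathcal T_2$ has area $\beta^2/2$, and the move raises $p$ by one. Thus $\int_{\mathcal W}p=-\alpha\beta$, and the limit is
$$\tfrac16\,\alpha\beta\,(u_3-\gamma)=a(u_{\rm f}).\qquad\blacksquare$$

The hexagon $\mathcal H$ describes largest-remainder apportionment. The relative area $\beta\gamma/3$ of the moved corner equals the probability of the Alabama paradox for three parties, computed by Janson and Linusson [12]. The orientation of SUR arises at the steps where that method would take back a cell already assigned.
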